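# Variational Sum of Commuting Monotone Operators and Nonlinear Representations of Lie Semigroups

Claude

*Autonomous unpublished manuscript*

Let $A$ and $B$ be maximal monotone operators in a Hilbert space whose semigroups leave invariant the set $C=\overline{D(A)}\cap\overline{D(B)}\neq\emptyset$. We prove that, if the semigroups commute on $C$, then the variational sum of $A$ and $B$ is maximal monotone and generates their product. No qualification condition is imposed: the density of $D(A)\cap D(B)$ in $C$ is part of the conclusion. More generally, when finitely many contraction semigroups on a closed convex set satisfy the relations of a finite dimensional Lie group, Lipschitz vectors are dense, and addition in the Lie algebra corresponds to the variational sum of the generators. This extends Kōmura's theorem to several parameters and gives a nonlinear counterpart of Gårding's theorem. Maximality, density and the Trotter formula also hold when commutation is replaced by a bound on the growth of the minimal section of $A$ along the semigroup of $B$.

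*Keywords:* maximal monotone operator, variational sum, commuting semigroups, Lie semigroup, Lipschitz vector, Trotter formula.

*Mathematics Subject Classification:* 47H05, 47H20, 22E45.

## 1. Sums of generators, an introduction

Let $H$ be a real Hilbert space and let $A,B:H\rightrightarrows H$ be maximal monotone. Write $A_\lambda$ for the Yosida approximation of $A$, with $A_0=A$, and $A^0x$ for the element of least norm of $Ax$. Attouch, Baillon and Théra [1] introduced the *variational sum*

$$A\underset{v}{+}B:=\text{graph-}\liminf\,(A_\lambda+B_\mu),\qquad \lambda,\mu\to0,\quad \lambda,\mu\ge0,\quad\lambda+\mu\ne0,$$

and asked whether the family $A_\lambda+B_\mu$ graph-converges. They obtained a maximal monotone limit when $\overline{A+B}$ is maximal monotone, and when $A,B$ are subdifferentials of convex functions whose sum is proper. The second case is the nonlinear version of the form sum.

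Linear theory has another way of adding generators, which needs neither a form nor any information on domains. If two linear semigroups commute, the closure of the sum of their generators generates their product (Trotter [19], see also Da Prato and Grisvard [8]). In a linear representation of a Lie group, all the generators share a dense domain, on which they add as in the Lie algebra (Gårding [11]). These facts can be proved by averaging orbits. For a nonlinear semigroup an average of orbits is no longer an orbit, and it is not even clear that two commuting generators have a point in common in their domains. We therefore ask:

*Do algebraic relations between two nonlinear semigroups suffice to add their generators, and is the result the variational sum?*

The answer is yes. Let $S$ and $T$ be the semigroups of $A$ and $B$. So that they can be composed, we assume:

**(I)** *The set $C:=\overline{D(A)}\cap\overline{D(B)}$ is nonempty and invariant under $S$ and $T$.*

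This is automatic when the two domains have the same closure. Suppose that $S$ and $T$ satisfy on $C$ the same relations as two one-parameter semigroups of a finite dimensional Lie group (Definition 4.1). We prove in sections 5 and 6 that

- $D(A)\cap D(B)$ is dense in $C$;
- $A_\lambda+B_\mu$ graph-converges, and $A\underset{v}{+}B$ is maximal monotone;
- the semigroup $U$ of $A\underset{v}{+}B$ acts on $C$ and is given by

$$U(t)x=\lim_{n\to\infty}\big(T(t/n)S(t/n)\big)^nx,\qquad x\in C. \tag{1.1}$$

For commuting semigroups this gives $U(t)=S(t)T(t)$. The main step is the construction of a dense set of points whose orbits are Lipschitz in all the parameters at once. We average a small piece of an orbit, let the semigroups act until they are almost affine on that piece, and start again at a smaller scale.

In sections 7 and 8 the same three conclusions are obtained from (I) and the single inequality

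$$\|A^0T(t)x\|\le\|A^0x\|+\omega t\,(1+\|x\|+\|A^0x\|),\qquad x\in C\cap D(A),\ 0\le t\le1. \tag{1.2}$$

Here $\omega\ge0$ is a constant, and $\|A^0y\|=+\infty$ for $y\notin D(A)$. Section 9 gives examples. One of them shows that $\overline{A+B}$ cannot replace the variational sum in these statements.

For one semigroup, the density of Lipschitz orbits is Kōmura's theorem [15]. We know of no earlier version for several nonlinear semigroups. Formula (1.1) has been studied when $\overline{A+B}$ is assumed maximal by Brézis and Pazy [5] and Kobayashi [14], for subdifferentials by Kato and Masuda [13], and under smoothness hypotheses by Marsden [16] and Topalov [18]. Condition (1.2) is modelled on the linear conditions of Kato [12] and of Faris and Lavine [9]. For other results on nonlinear sums see Clément and Egberts [6] and García [10]. The idea that contractions become almost affine along an orbit comes from nonlinear ergodic theory, initiated by Baillon [2].

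## 2. Semigroups, weak solutions, averages

A *contraction* is a 1-Lipschitz map. A *semigroup* on a nonempty closed convex set is a one-parameter semigroup of contractions of this set, equal to the identity at time $0$, with continuous orbits. We use the following classical facts, for which we refer to [4; Chapters II–IV].

**(P1)** A maximal monotone operator $A$ generates a semigroup $S$ on the convex set $\overline{D(A)}$. A point $x$ of this set belongs to $D(A)$ if and only if $\|S(t)x-x\|=O(t)$ as $t\to0$. Its orbit is then Lipschitz, stays in $D(A)$, and has right derivative $-A^0S(t)x$, whose norm is nonincreasing. The function $x\mapsto\|A^0x\|$ is lower semicontinuous. If $x_j\to x\in D(A)$ and $\limsup\|A^0x_j\|\le\|A^0x\|$, then $A^0x_j\to A^0x$.

**(P2)** [15, 7] Every semigroup on a nonempty closed convex set $C$ is generated by a unique maximal monotone operator $G$ with $\overline{D(G)}=C$. We call $G$ its *generator*.

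**(P3)** If $G$ is maximal monotone, $z\in\overline{D(G)}$, and $\langle G^0x-g,x-z\rangle\ge0$ for all $x\in D(G)$, then $g\in Gz$.

**(P4)** [3] Let $f\in L^1_{\rm loc}([0,\infty);H)$. A continuous function $u:[0,\infty)\to\overline{D(B)}$ is a *weak solution* of $u'+Bu\ni f$ if

$$\tfrac12\|u(t)-v\|^2-\tfrac12\|u(s)-v\|^2\le\int_s^t\langle f-w,u-v\rangle\quad\text{whenever } w\in Bv,\ s\le t. \tag{2.3}$$

Strong solutions are weak solutions. Two weak solutions, with data $f$ and $\tilde f$, satisfy

$$\tfrac12\|u(t)-\tilde u(t)\|^2-\tfrac12\|u(s)-\tilde u(s)\|^2\le\int_s^t\langle f-\tilde f,u-\tilde u\rangle. \tag{2.4}$$

Under (I), let $A_C$ be the generator of the restriction of $S$ to $C$. By (P1) and (P2), its domain is $C\cap D(A)$, this set is dense in $C$, and $A_C^0=A^0$ on it. By (P3), $Ax\subseteq A_Cx$ for $x\in C$.

For a bounded $H$-valued random variable $Z$, put $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. The next inequality goes back to Zarantonello [20].

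**Lemma 2.1.** *If $F$ is a contraction of a closed convex set in which $Z$ takes its values, then*

$$\|F(\mathbb EZ)-\mathbb EF(Z)\|^2\le\operatorname{Var}Z-\operatorname{Var}F(Z). \tag{2.5}$$

**Proof.** We have $\operatorname{Var}F(Z)+\|F(\mathbb EZ)-\mathbb EF(Z)\|^2=\mathbb E\|F(Z)-F(\mathbb EZ)\|^2\le\operatorname{Var}Z$. □

## 3. From trajectories to the variational sum

Let $A,B$ be maximal monotone, with $C=\overline{D(A)}\cap\overline{D(B)}\neq\emptyset$.

**Definition 3.1.** A *trajectory* of $(A,B)$ is a weak solution $u$ of $u'+Bu\ni-a$, where $a\in L^\infty_{\rm loc}([0,\infty);H)$ and $a(t)\in Au(t)$ almost everywhere.

Trajectories take their values in $C$, and their time shifts are trajectories. By (2.4), two of them satisfy

$$\tfrac12\|u(t)-\tilde u(t)\|^2+\int_s^t\langle a-\tilde a,u-\tilde u\rangle\le\tfrac12\|u(s)-\tilde u(s)\|^2, \tag{3.6}$$

and the integrand is nonnegative. A trajectory is thus determined by its initial point. If the initial points are dense in $C$, the trajectories define by continuity a semigroup on $C$.

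**Lemma 3.2.** *Let $U$ be a semigroup on a closed convex set $K$, with generator $G$. Let $z\in K$, $g\in H$ and $\delta\ge0$. Suppose that, for all $x$ in a dense subset of $K$ and all $t\geq 0$,*

$$\tfrac12\|U(t)x-z\|^2-\tfrac12\|x-z\|^2\le\int_0^t\langle g,z-U(s)x\rangle\,ds-\delta t. \tag{3.7}$$

*Then $\delta=0$ and $g\in Gz$.*

**Proof.** By continuity, (3.7) holds for all $x\in K$. Divide by $t$ and let $t\to0$. The choice $x=z$ gives $\delta=0$. For $x\in D(G)$ we get $\langle G^0x-g,x-z\rangle\ge0$, and (P3) applies. □

The following criterion combines the weak compactness argument of [1; Theorem 6.1] with the use of minimal sections as in [5].

**Theorem 3.3.** *Suppose that the initial points of trajectories are dense in $C$, and let $G$ be the generator of the semigroup they define. Then $A_\lambda+B_\mu$ graph-converges to $G$. In particular $A\underset{v}{+}B=G$.*

**Proof.** Fix $f\in H$, take $\lambda,\mu\le1$, and let $z=(I+A_\lambda+B_\mu)^{-1}f$. There are $p,q$ with

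$$z+p+q=f,\qquad p\in A(z-\lambda p),\qquad q\in B(z-\mu q).$$

Put $y=z-\mu q$ and $\mathcal E=\lambda\|p\|^2+\mu\|q\|^2$. Let $u$ be a trajectory. Apply (2.3) with $(v,w)=(y,q)$, and add to the integrand the nonnegative quantity $\langle p-a,z-\lambda p-u\rangle$. The integrand becomes

$$\langle f-z,z-u\rangle-\mathcal E+\langle a,\lambda p-\mu q\rangle .$$

Young's inequality gives

$$\tfrac12\|u(t)-y\|^2-\tfrac12\|u(0)-y\|^2+\tfrac t2\mathcal E\le\int_0^t\langle f-z,z-u\rangle+\tfrac{\lambda+\mu}2\int_0^t\|a\|^2. \tag{3.8}$$

The difference of the two squares is affine in $y$, and $\|y\|\le\|z\|+\mathcal E^{1/2}$. For one fixed trajectory and $t=1$ we obtain $\|z\|^2+\frac12\mathcal E\le c\,(1+\|z\|+\mathcal E^{1/2})$. So $z$ and $\mathcal E$ are bounded, and $\lambda p$ and $\mu q$ tend to $0$ with $(\lambda,\mu)$.

From any sequence $(\lambda,\mu)\to0$, extract a subsequence along which $z\rightharpoonup\hat z$ and $\|z-\hat z\|^2\to\delta$. The sets $\overline{D(A)}$ and $\overline{D(B)}$ are weakly closed, so $\hat z\in C$. In the limit, (3.8) gives (3.7) for the point $\hat z$ and $g=f-\hat z$. Hence $\delta=0$ and $\hat z=(I+G)^{-1}f$. The resolvents therefore converge strongly, which is equivalent to graph-convergence [1; Proposition 3.2]. □

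## 4. Semigroups satisfying the relations of a Lie group

In sections 4 to 6, $C$ is a nonempty closed convex subset of $H$. Let $\Gamma$ be a finite dimensional real Lie group with unit $e$ and Lie algebra $\mathfrak g$, and let $\xi_1,\dots,\xi_p\in\mathfrak g$. A *word* is a product $e^{t_1\xi_{i_1}}\cdots e^{t_k\xi_{i_k}}$ with all $t_j\ge0$. Its *duration* is $\sum t_j$. Let $\Sigma\subseteq\Gamma$ be the set of values of all words, and $\Sigma_r$ the set of values of words of duration at most $r$.

**Definition 4.1.** Semigroups $S_1,\dots,S_p$ on $C$ *satisfy the relations of* $(\Gamma;\xi_1,\dots,\xi_p)$ if the map

$$\pi(g):=S_{i_1}(t_1)\cdots S_{i_k}(t_k)$$

depends only on the value $g=e^{t_1\xi_{i_1}}\cdots e^{t_k\xi_{i_k}}$ of the word.

We assume this throughout sections 4 to 6, so that $\pi(gg')=\pi(g)\pi(g')$ on $\Sigma$. For $\Gamma=\mathbb R^p$ with its standard basis, the condition says that the semigroups commute.

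Passing to an analytic subgroup, we may suppose that $\Gamma$ is connected and that the $\xi_i$ generate $\mathfrak g$ as a Lie algebra. They need not span it. We leave aside the trivial case $\mathfrak g=0$. Let $\Omega$ be the interior of $\Sigma$. Choose a left invariant Riemannian distance $d$ for which $|\xi_i|\le1$, and denote its balls by $\mathcal B(g,t)$. There is a constant $\kappa$ such that

$$d(k,e)\le r\quad\text{and}\quad d(gk,g'k)\le e^{\kappa r}d(g,g')\qquad\text{for } k\in\Sigma_r,\ g,g'\in\Gamma. \tag{4.9}$$

Indeed, right translation by $k$ has Lipschitz constant $\|\operatorname{Ad}k^{-1}\|$.

We need a quantitative form of the accessibility theorem of Sussmann and Jurdjevic [17].

**Lemma 4.2.** *There is $\beta\in(0,1)$ such that, for all small $t>0$, the set $\Sigma_{t^\beta}$ contains a ball of radius $t$.*

**Proof.** Consider the span of the vectors $\operatorname{Ad}(g)\xi_i$, where $g$ runs through the group generated by the $e^{s\xi_j}$, $s\in\mathbb R$. It contains the $\xi_i$ and is invariant under each $\operatorname{ad}\xi_j$, so it equals $\mathfrak g$. Choose a basis of the form $\operatorname{Ad}(g_l)\xi_{i_l}$. The map $(s_l)\mapsto\prod_l g_le^{s_l\xi_{i_l}}g_l^{-1}$ has full rank at $0$. It is obtained by freezing some variables in a map

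$$\Phi:\mathbb R^M\to\Gamma,\qquad \Phi(s)=e^{s_1\xi_{j_1}}\cdots e^{s_M\xi_{j_M}} .$$

Thus some minor $J$, of order $\dim\Gamma$, of the left trivialized differential of $\Phi$ is a nonzero real analytic function.

Choose $\sigma\in(0,\infty)^M$, with $\sum\sigma_j=\frac12$, such that $r\mapsto J(r\sigma)$ is not identically zero. Then $|J(r\sigma)|\ge cr^q$ for small $r>0$, with $c>0$ and an integer $q\ge1$. Let only the variables of this minor vary. At $r\sigma$ the inverse of the differential has norm $O(r^{-q})$, and the second derivatives are bounded. By the inverse function theorem, for small $c'>0$ the image of the ball of radius $c'r^q$ about $r\sigma$ contains a ball of radius $c''r^{2q}$. This image lies in $\Sigma_r$. Take $\beta=1/(2q+1)$. □

**Lemma 4.3.** *We have $\overline\Sigma\,\Omega\subseteq\Omega$, and $\pi$ extends to a continuous action of $\overline\Sigma$ on $C$ by contractions.*

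**Proof.** Let $h_n\in\Sigma$ tend to $h$, and let $g\in\Omega$. For large $n$ we have $h_n^{-1}hg\in\Omega$, so $hg\in h_n\Omega\subseteq\Omega$.

Put $k_r=\Phi(r\sigma)$ and fix $x\in C$. As $r\to0$, we have $k_r\to e$ and $\pi(k_r)x\to x$, since the number of factors is fixed. For small $r$, the map $\Phi$ has near $k_r$ a continuous section with values in $(0,\infty)^M$. So $k_r\in\Omega$, and $\pi(\cdot)x$ is continuous at $k_r$. Given $g\in\Omega$, take $r$ so small that $gk_r^{-1}\in\Omega$. For $g'$ near $g$,

$$\pi(g')x=\pi(gk_r^{-1})\,\pi(k_rg^{-1}g')x .$$

Hence $\pi(\cdot)x$ is continuous on $\Omega$.

If $y=\pi(k)x$ with $k\in\Omega$, then $h\mapsto\pi(hk)x$ is a continuous extension of $\pi(\cdot)y$ to $\overline\Sigma$. Such points $y$ are dense in $C$. Since the $\pi(h)$ are contractions, every orbit map is a uniform limit of maps which extend continuously, and so extends as well. The contraction property and the composition law pass to the limit. □

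By the Lie product formula,

$$W:=\{\xi\in\mathfrak g\mid e^{t\xi}\in\overline\Sigma\text{ for all }t\ge0\}$$

is a convex cone. It contains the $\xi_i$. For $\xi\in W$, we denote by $G_\xi$ the generator of the semigroup $\pi(e^{t\xi})$ on $C$.

## 5. Density of Lipschitz vectors

**Definition 5.1.** A point $x\in C$ is a *Lipschitz vector* if there is $L$ such that $\|\pi(g)x-\pi(g')x\|\le L\ell$ whenever $g$ and $g'$ are joined in $\Sigma$ by a path of length $\ell$.

The orbit map of such a point is locally Lipschitz on $\Omega$. For $\xi\in W$, the path $s\mapsto e^{s\xi}k_r$ lies in $\Omega$. Using (4.9) and letting $r\to0$, we get $\|\pi(e^{t\xi})x-x\|\le L|\xi|t$. So a Lipschitz vector belongs to every $D(G_\xi)$.

**Theorem 5.2.** *If semigroups on $C$ satisfy the relations of a finite dimensional Lie group, then their Lipschitz vectors are dense in $C$.*

Put $\alpha=\beta/8$. For $L>0$ and $0<t<1$, call $x\in C$ *$(L,t)$-regular* if

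$$\|\pi(g)x-\pi(g')x\|\le L\big(d(g,g')+t^{1+\alpha}\big)\quad\text{for } g,g'\in\Sigma_{t^\beta}\text{ with } d(g,g')\le t. \tag{5.10}$$

Such a point is moved by at most $2Lt$ by each element of $\Sigma_t$. Moreover $\|\pi(gg')x-x\|\le\|\pi(g)x-x\|+\|\pi(g')x-x\|$. Cutting a word into pieces of duration at most $t$, we find

$$\|\pi(g)x-x\|\le2L(s+t)\qquad\text{for } g\in\Sigma_s. \tag{5.11}$$

In the next lemma, the constants $c$ and the required smallness of $t$ depend only on $\Gamma$, $d$ and the $\xi_i$.

**Lemma 5.3.** *Let $x$ be $(L,t)$-regular, with $t$ small. Put $L'=L(1+ct^{\alpha/2})$ and $t'=t^{1+\alpha/2}$. Then:*

(i) *there is a map $Y:\Sigma\to C$ such that $\|Y(g)-\pi(g)x\|\le4Lt^\beta$ on $\Sigma$, and*

$$\|Y(g)-Y(g')\|\le L'\,d(g,g')\qquad\text{for } g,g'\in\Sigma\text{ with } d(g,g')\le t/10; \tag{5.12}$$

(ii) *the closed convex hull of $\{\pi(g)x\mid g\in\Sigma_{2t^{\beta/2}}\}$ contains an $(L',t')$-regular point.*

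**Proof.** a) *Averaging.* Put $r=t^\beta$. By Lemma 4.2, $\Sigma_r$ contains a ball $\mathcal B(k_*,t)$, which lies in a fixed chart around $e$. Let $dk$ be the left Haar measure. By rescaling a bump function we obtain a smooth probability density $\phi$, supported in $\mathcal B(k_*,t/8)$, such that

$$\int\Big|\frac{d^2}{ds^2}\phi(e^{-s\xi}k)\Big|\,dk\le ct^{-2}\qquad\text{for all }\xi\in\mathfrak g\text{ with }|\xi|=1.$$

By left invariance, this integral does not depend on $s$. For $g\in\Sigma$ define

$$Y(g)=\int\pi(gk)x\;\phi(k)\,dk,\qquad V(g)=\int\|\pi(gk)x-Y(g)\|^2\phi(k)\,dk .$$

The first estimate in (i) follows from (5.11).

Fix $g\in\Sigma$ and a unit vector $\xi\in\mathfrak g$. If $|s|\le t/8$ and $k\in\operatorname{supp}\phi$, then $e^{s\xi}k\in\mathcal B(k_*,t/2)\subseteq\Sigma_r$ by (4.9). We can therefore set

$$y(s)=\int\pi(g)\pi(e^{s\xi}k)x\;\phi(k)\,dk=\int_{\mathcal B(k_*,t/2)}\pi(gk)x\;\phi(e^{-s\xi}k)\,dk .$$

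The first expression, together with (4.9) and (5.10), gives

$$\|y(s)-y(s')\|\le L\big(e^{\kappa r}|s-s'|+t^{1+\alpha}\big).$$

In the second expression we have $\|\pi(gk)x-\pi(gk_*)x\|\le2Lt$. Subtracting the constant $\pi(gk_*)x$ before differentiating gives $\|y''\|\le cL/t$. Taylor's formula with $|s-s'|=t^{1+\alpha/2}$ now yields

$$\|y'(s)\|\le L(1+ct^{\alpha/2})\qquad\text{for }|s|\le t/8 .$$

If $g'\in\Sigma$ and $d(g,g')\le t/10$, write $g'=ge^{s\xi}$ with $|\xi|=1$ and $0\le s\le(1+ct)\,d(g,g')\le t/8$. Definition 4.1 gives $\pi(g'k)=\pi(g)\pi(e^{s\xi}k)$ for $k\in\operatorname{supp}\phi$. So $Y(g')=y(s)$, while $Y(g)=y(0)$. This proves (5.12).

b) *Waiting.* By (5.10), $V(e)\le4L^2t^2$. Let $n=\lceil t^{-\beta/2}\rceil$. Start from $b=e$, and replace $b$ by $hb$ as long as there is $h\in\Sigma_r$ with $V(b)-V(hb)>4L^2t^2/n$. Since $V\ge0$, this stops after fewer than $n$ steps. We obtain $b\in\Sigma_{(n-1)r}$ such that

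$$V(b)-V(hb)\le4L^2t^2/n\qquad\text{for every } h\in\Sigma_r .$$

Set $x'=Y(b)$. As $nr\le2t^{\beta/2}$, this point lies in the closed convex hull described in (ii). Lemma 2.1 with $F=\pi(h)$ gives

$$\|\pi(h)x'-Y(hb)\|\le2Lt^{1+2\alpha}\qquad\text{for every } h\in\Sigma_r. \tag{5.13}$$

Let $h,h'\in\Sigma_{(t')^\beta}$ with $d(h,h')\le t'$. Then $d(hb,h'b)\le e^{\kappa nr}d(h,h')\le t/10$. From (5.12) and (5.13), after increasing $c$,

$$\|\pi(h)x'-\pi(h')x'\|\le L(1+ct^{\alpha/2})\,d(h,h')+4Lt^{1+2\alpha}.$$

Since $(1+\alpha)(1+\alpha/2)<1+2\alpha$, we have $4t^{1+2\alpha}\le(t')^{1+\alpha}$ for small $t$. Thus $x'$ is $(L',t')$-regular. □

**Proof of Theorem 5.2.** Let $x\in C$ and $\theta(s)=\sup_{g\in\Sigma_s}\|\pi(g)x-x\|$. By Lemma 4.3 and (4.9), $\theta(s)\to0$ as $s\to0$. For small $t_0$ we have $2\theta(t_0^\beta)\le1$, so $x_0=x$ is $(L_0,t_0)$-regular with $L_0=t_0^{-2}$.

Iterating Lemma 5.3 gives $(L_j,t_j)$-regular points $x_j$ and maps $Y_j$, with $t_{j+1}=t_j^{1+\alpha/2}$. If $t_0$ is small, then

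$$L_j\le L_0\prod_i(1+ct_i^{\alpha/2})\le2t_0^{-2}\qquad\text{for all } j.$$

Part (ii) of the lemma gives two estimates, the first through (5.11) and the second through the contraction property:

$$\|x_{j+1}-x_j\|\le12\,t_0^{-2}t_j^{\beta/2},\qquad\|x_{j+1}-x\|\le\|x_j-x\|+\theta(2t_0^{\beta/2}).$$

By the first, $x_j$ converges to some $x_\infty\in C$. Fix $j_0$, independent of $t_0$, such that $(1+\alpha/2)^{j_0}\beta/2\ge3$. Then $\sum_{j\ge j_0}t_j^{\beta/2}\le2t_0^3$ for small $t_0$. Using the second estimate for $j<j_0$ and the first for $j\ge j_0$, we get

$$\|x_\infty-x\|\le j_0\,\theta(2t_0^{\beta/2})+24\,t_0 ,$$

which tends to $0$ with $t_0$.

By part (i), $Y_j$ converges uniformly on $\Sigma$ to $\pi(\cdot)x_\infty$. If $g$ and $g'$ are joined in $\Sigma$ by a path of length $\ell$, subdividing the path and using (5.12) gives $\|Y_j(g)-Y_j(g')\|\le2t_0^{-2}\ell$. Hence $x_\infty$ is a Lipschitz vector. □

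## 6. The case of Lie relations: $G_\xi\underset{v}{+}G_\eta=G_{\xi+\eta}$

**Theorem 6.1.** *In the setting of section 4, let $\xi,\eta\in W$. Let $A,B$ be maximal monotone operators with $\overline{D(A)}\cap\overline{D(B)}=C$, whose semigroups $S,T$ coincide on $C$ with $\pi(e^{t\xi})$ and $\pi(e^{t\eta})$. Then $D(A)\cap D(B)$ is dense in $C$,*

$$A\underset{v}{+}B=\text{graph-}\lim\,(A_\lambda+B_\mu)=G_{\xi+\eta},$$

*and the semigroup $U(t)=\pi(e^{t(\xi+\eta)})$ of this operator satisfies* (1.1).

**Proof.** By (P1), Lipschitz vectors belong to $D(A)\cap D(B)$. They are dense in $C$ by Theorem 5.2.

Let $x$ be a Lipschitz vector and $X(g)=\pi(g)x$. By Rademacher's theorem for maps into a Hilbert space, $X$ is differentiable almost everywhere on $\Omega$. Let $g$ be a point of differentiability. The curves $S(s)X(g)=X(e^{s\xi}g)$ and $T(s)X(g)=X(e^{s\eta}g)$ have right derivatives at $s=0$. By (P1), these are $-A^0X(g)$ and $-B^0X(g)$. Since the differential of $X$ is linear,

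$$\frac d{ds}\Big|_{s=0}X(e^{s(\xi+\eta)}g)=-A^0X(g)-B^0X(g).$$

For $k\in\Omega$, the curve $e^{t(\xi+\eta)}k$, $t\ge0$, stays in $\Omega$ by Lemma 4.3. By Fubini's theorem, for almost every $k$ it is at a point of differentiability for almost every $t$. For these $k$, the Lipschitz function $u(t)=U(t)X(k)$ satisfies

$$u'+A^0u+B^0u=0\quad\text{almost everywhere}.$$

The function $A^0u$ is measurable, being an almost everywhere limit of the functions $n(u-S(1/n)u)$. It is locally essentially bounded because $X$ is locally Lipschitz. So $u$ is a trajectory.

The initial points $X(k)$ obtained in this way are dense in $C$, because $e\in\overline\Omega$ and the Lipschitz vectors are dense. Theorem 3.3 identifies the limit of $A_\lambda+B_\mu$ with the generator of $U$. Finally, (1.1) follows from the Lie product formula in $\Gamma$ and Lemma 4.3. □

**Corollary 6.2.** *For all $\xi,\eta\in W$ we have $G_\xi\underset{v}{+}G_\eta=G_{\xi+\eta}$. In particular, the variational sum is associative on the family $\{G_\xi\mid\xi\in W\}$.*

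## 7. The case of invariant sets

We now replace relations between the semigroups by estimates. We begin with a form of the Brézis–Pazy approximation of a generator [5]. Put $K=\overline{D(B)}$ and $B^h=(I-T(h))/h$, which is monotone on $K$.

**Lemma 7.1.** *If $w\in Bv$, there are $v_h\in K$ and $w_h\in H$ such that $(v_h,w_h)\to(v,w)$ as $h\to0$ and*

$$\langle w_h-B^hv_h,\,y-v_h\rangle\le0\qquad\text{for all } y\in K. \tag{7.14}$$

**Proof.** Put $f=v+w$. Let $v_h$ be the fixed point of the strict contraction $y\mapsto\operatorname{proj}_K\frac{hf+T(h)y}{1+h}$, and let $w_h=f-v_h$. Then (7.14) holds. By monotonicity,

$$\langle f-v_h-B^hy,\,v_h-y\rangle\ge0\qquad\text{for } y\in K.$$

For $y\in D(B)$ we have $B^hy\to B^0y$, so $v_h$ is bounded as $h\to0$. If $v_h\rightharpoonup z$ and $\|v_h-z\|^2\to\delta$ along a sequence, then $\langle f-z-B^0y,z-y\rangle\ge\delta$ for all $y\in D(B)$. Take $y=T(s)x$ with $x\in D(B)$ and integrate in $s$. This gives (3.7) for the semigroup $T$, with $g=f-z$. So $\delta=0$ and $z=(I+B)^{-1}f=v$. □

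**Theorem 7.2.** *Assume* (I). *Let $(E_r)_{r\ge0}$ be an increasing family of subsets of $C\cap D(A)$ whose union is dense in $C$. Suppose that $A^0$ is bounded on each $E_r$ and that*

$$S(t)E_r\cup T(t)E_r\subseteq E_{r+t}\qquad\text{for all } r,t\ge0 .$$

*Then every point of $\bigcup E_r$ is the initial point of a trajectory. The operator $A\underset{v}{+}B$ is maximal monotone and is the graph-limit of $A_\lambda+B_\mu$, and its semigroup is given by* (1.1).

The sets $E_r$ need not be convex or compact, and they are not assumed to meet $D(B)$.

**Proof.** a) *The scheme.* Let $x\in E_r$. For $0<h\le1$ put

$$x_k=(T(h)S(h))^kx\in E_{r+2kh},\qquad a_k=\frac{x_k-S(h)x_k}h=\frac1h\int_0^hA^0S(\tau)x_k\,d\tau .$$

Let $u_h$ and $a_h$ be the step functions equal to $x_k$ and $a_k$ on $[kh,(k+1)h)$. On each bounded time interval we have $\|a_k\|\le\|A^0x_k\|\le L$, with $L$ independent of $h$. The contraction property gives

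$$\|x_j-T(jh)x\|\le jhL,\qquad\|x_{k+j}-x_k\|\le\|x_j-x\|\le\|T(jh)x-x\|+jhL. \tag{7.15}$$

For every $z\in K$ it also gives

$$\tfrac12\|x_{k+1}-T(h)z\|^2\le\tfrac12\|x_k-z\|^2-h\langle a_k,x_k-z\rangle+\tfrac12h^2L^2. \tag{7.16}$$

By (7.15) and a diagonal argument, every sequence $h\to0$ has a subsequence along which

$$u_h(t)\rightharpoonup u(t)\in C,\qquad\|u_h(t)-u(t)\|^2\to\delta(t)\qquad\text{for all } t\ge0,$$

where $u$ and $\delta$ are continuous, $u(0)=x$ and $\delta(0)=0$. We may also assume that $a_h\rightharpoonup a$ and $\langle a_h,u_h-u\rangle\rightharpoonup\nu$ weakly in $L^2$ of each bounded interval.

b) *Strong convergence.* Set $m(t)=\frac12\delta(t)+\int_0^t\nu$. Fix $s<t$. In (7.16) take $z=T\big((k-\lfloor s/h\rfloor)h\big)u(s)$ and sum over $\lfloor s/h\rfloor\le k<\lfloor t/h\rfloor$. In the limit we get

$$m(t)-m(s)\le-\int_s^t\langle a(\tau),\,u(\tau)-T(\tau-s)u(s)\rangle\,d\tau .$$

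The right side is $o(t-s)$ as $t\downarrow s$. The continuous function $m$ is therefore nonincreasing, and $m\le0$.

On the other hand, if $w\in Av$, the monotonicity of $A$ along the orbit $S(\tau)x_k$ gives

$$\langle a_k-w,x_k-v\rangle\ge-hL(L+\|w\|).$$

Apply this at almost every time with $v=(I+A)^{-1}(u+a)$ and $w=u+a-v$, which are locally bounded measurable functions. Integrate and pass to the limit. Since $a-w=v-u$, we obtain $\int_0^t\nu\ge\int_0^t\|u-v\|^2$. Consequently

$$0\ge m(t)\ge\tfrac12\delta(t)+\int_0^t\|u-v\|^2 .$$

Thus $u_h(t)\to u(t)$ strongly, and the convergence is locally uniform by (7.15). Moreover $u=v$ and $a=w\in Au$ almost everywhere.

c) *The limit is a trajectory.* Now let $w\in Bv$, and take $v_h,w_h$ from Lemma 7.1. Use (7.16) with $z=v_h$, so that $T(h)z=v_h-hB^hv_h$. With (7.14) we get

$$\tfrac12\|x_{k+1}-v_h\|^2-\tfrac12\|x_k-v_h\|^2\le-h\langle w_h,x_{k+1}-v_h\rangle-h\langle a_k,x_k-v_h\rangle+\tfrac12h^2L^2 .$$

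Summing and passing to the limit gives (2.3) with $f=-a$. So $u$ is a trajectory.

By (3.6), $u$ does not depend on the subsequence, and the whole family $u_h$ converges. Theorem 3.3 now applies. Taking $h=t/n$ gives (1.1) on $\bigcup E_r$, and then on $C$ by density. □

## 8. The case of a one-sided bound, and commuting semigroups

**Theorem 8.1.** *Assume* (I) *and* (1.2). *Then $A\underset{v}{+}B$ is maximal monotone and is the graph-limit of $A_\lambda+B_\mu$, and its semigroup $U$ is given by* (1.1). *Moreover, every $x\in C\cap D(A)$ is the limit of points $y\in D(A)\cap D(B)$ with $A^0y\to A^0x$. In particular $D(A)\cap D(B)$ is dense in $C$.*

**Proof.** a) *Maximality.* Fix $x_*\in D(B)$ and put $N(x)=1+\|x-x_*\|+\|A^0x\|$ for $x\in C$. By (P1) and (1.2), there is $c>0$ such that $S(t)$ and $T(t)$ multiply $N$ by at most $e^{ct}$. Theorem 7.2 applies with $E_r=\{N\le e^{cr}\}$, since $C\cap D(A)$ is dense in $C$.

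In the scheme of that theorem, $1+\|x_k-x_*\|+\|a_k\|\le e^{2ckh}N(x)$. This convex constraint passes to weak limits. So the trajectory starting at $x\in C\cap D(A)$ satisfies

$$1+\|u(t)-x_*\|+\|a(t)\|\le e^{2ct}N(x)\quad\text{almost everywhere}. \tag{8.17}$$

b) *One averaging step.* Let $x\in C\cap D(A)$, and suppose that

$$0<h\le\rho\le12^{-4},\qquad\|U(s)x-x\|\le\rho\quad\text{for } 0\le s\le h. \tag{8.18}$$

Let $u,a$ be as in a), and let $\tau$ be uniformly distributed on $[0,h]$. Put

$$Y(t)=\mathbb E\,u(t+\tau),\quad V(t)=\operatorname{Var}u(t+\tau),\quad\varepsilon(t)=\mathbb E\langle a(t+\tau),u(t+\tau)-Y(t)\rangle .$$

Then $\|Y'\|\le\rho/h$ and $V\le\rho^2$. The monotonicity of $A$ gives $\varepsilon\ge0$. Averaging (3.6) over two independent shifts of $u$ gives

$$V(t)+2\int_s^t\varepsilon\le V(s)\qquad\text{for } s\le t .$$

Let $n=\lceil\sqrt\rho/h\rceil$. Then $n\ge\rho^{-1/2}$ and $\sqrt\rho\le nh\le2\sqrt\rho$. On one of the intervals $[jh,(j+1)h]$, $0\le j<n$, the function $V$ decreases by at most $\rho^2/n\le\rho^{5/2}$. The first half of this interval contains a time $b$ with $\varepsilon(b)\le\rho^2/(nh)\le\rho^{3/2}$.

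Put $z=Y(b)$ and $\bar a=\mathbb E\,a(b+\tau)$. By Lemma 2.1,

$$\|U(s)z-z\|\le\rho/2+\rho^{5/4}\qquad\text{for } 0\le s\le h/2 .$$

Since $a\in A_Cu$ almost everywhere, averaging the monotonicity inequality gives $\langle\bar a-w,z-v\rangle\ge-\varepsilon(b)$ whenever $w\in A_Cv$. Apply this with

$$v=x':=(I+\rho A_C)^{-1}(z+\rho\bar a),\qquad w=\bar a+(z-x')/\rho .$$

We get $\|x'-z\|\le\rho^{5/4}$ and $\|A^0x'\|\le\|\bar a\|+\rho^{1/4}$. Therefore $x'\in C\cap D(A)$ satisfies (8.18) with

$$h'=h/2,\qquad\rho'=\rho/2+3\rho^{5/4}\le3\rho/4 .$$

Using (8.17), $b\le2\sqrt\rho$ and $b+h\le3\sqrt\rho$, we also have

$$N(x')\le e^{6c\sqrt\rho}N(x)+2\rho^{1/4},\quad\|x'-U(b)x\|\le2\rho,\quad\|U(b)x-x\|\le n\rho\le2\sqrt\rho\,\frac\rho h. \tag{8.19}$$

c) *Iteration.* Start from $x_0=x$, with $h_0$ small and $\rho_0=\max\{h_0,\sup_{s\le h_0}\|U(s)x-x\|\}$. Step b) produces sequences $x_j,h_j,\rho_j,b_j$. The $\rho_j$ decrease geometrically, and

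$$\frac{\rho_{j+1}}{h_{j+1}}=\big(1+6\rho_j^{1/4}\big)\frac{\rho_j}{h_j}.$$

So $\rho_j/h_j$ is bounded by some $M$. By (8.19), $x_j$ converges to a point $y\in C$ with $N(y)<\infty$.

From $\|U(s)x_j-x_j\|\le Ms+\rho_j$ we obtain $\|U(s)y-y\|\le Ms$. The first inequality of (7.15), applied to $y$, gives $\|U(s)y-T(s)y\|=O(s)$. Hence $y\in D(A)\cap D(B)$.

Finally, (8.19) gives

$$\|x_j-U(b_0+\dots+b_{j-1})x\|\le2\sum_i\rho_i,\qquad\text{while}\qquad \sum_ib_i\le2\sum_i\sqrt{\rho_i}.$$

As $h_0\to0$, we thus have $y\to x$, and (8.19) also gives $\limsup N(y)\le N(x)$. By (P1), $A^0y\to A^0x$. □

**Theorem 8.2.** *Assume* (I), *and suppose that $S(s)T(t)=T(t)S(s)$ on $C$ for all $s,t\ge0$. Then:*

(i) *$D(A)\cap D(B)$ is dense in $C$;*

(ii) *$G:=A\underset{v}{+}B$ is maximal monotone and generates $U(t)=S(t)T(t)$ on $C$;*

(iii) *$G^0\subseteq\overline{A+B}\subseteq G$. In particular, $\overline{A+B}$ is maximal monotone whenever $G$ is single valued.*

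**Proof.** Parts (i) and (ii) are Theorem 6.1 with $\Gamma=\mathbb R^2$.

For (iii), note that $S$ commutes with $U$, so that $\|G^0S(t)x\|\le\|G^0x\|$ by (P1). The same holds for $T$. Apply Theorem 8.1 to the pair $(G,A_C)$. Every $x\in D(G)$ is then a limit of points $y\in D(G)\cap D(A)$ with $G^0y\to G^0x$.

For such a point $y$, we have $\|T(t)y-y\|\le\|S(t)y-y\|+\|U(t)y-y\|=O(t)$. So the map $(s,t)\mapsto S(s)T(t)y$ is Lipschitz. Its value $z$ at a point of differentiability satisfies

$$G^0z=A^0z+B^0z,\qquad\|G^0z\|\le\|G^0y\| .$$

Letting $(s,t)\to0$ through such points, we get $G^0z\to G^0y$ by (P1). This proves $G^0\subseteq\overline{A+B}$. Since $\overline{A+B}$ is monotone and its domain lies in $C$, the second inclusion follows from (P3). □

For densely defined linear operators, (iii) is Trotter's theorem [19] on commuting contraction semigroups in Hilbert space.

## 9. Examples

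**Example 9.1.** Let $A$ and $B$ be the normal cone operators of two discs in $\mathbb R^2$ which are externally tangent at $0$. Both semigroups are identities and $C=\{0\}$, so all the preceding theorems apply. The graph of $A+B$ is $\{0\}\times\ell$, where $\ell$ is the common normal line. It is closed and not maximal, whereas the variational sum has graph $\{0\}\times\mathbb R^2$. The second inclusion in Theorem 8.2 (iii) can therefore be strict. We do not know whether it can be strict when $D(A)$ and $D(B)$ have the same closure.

**Example 9.2.** Let $R$ be a strongly continuous orthogonal representation of a connected Lie group $\Lambda$ on $H$. Let $B$ be maximal monotone with

$$R(k)BR(k)^{-1}=\chi(k)B,$$

where $\chi:\Lambda\to(0,\infty)$ is a continuous homomorphism. For instance, $B$ may be the subdifferential of the total variation in $L^2(\mathbb R^n)$, and $\Lambda$ the group of orientation preserving similarities. No potential for $B$ is needed, however.

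Give $\Gamma=\mathbb R\times\Lambda$ the product $(t,k)(t',k')=(t+\chi(k)t',kk')$. Then $\pi(t,k)=T(t)R(k)$ is an action of the semigroup $\{t\ge0\}$ on $\overline{D(B)}$, and $W$ is a half-space. By Theorem 6.1, $A\underset{v}{+}B$ is maximal monotone for every generator $A$ of a one-parameter subgroup of $R$. By Corollary 6.2, any finite number of the resulting nonlinear operators again have a maximal monotone variational sum, which does not depend on their order or grouping.

**Example 9.3.** Let $H=L^2(\mathbb R^n;\mathbb R^k)$. Let $A$ be the superposition operator defined by a maximal monotone operator $\gamma$ on $\mathbb R^k$ with bounded range and $0\in\gamma(0)$, such as a dry friction law. Let $B$ be any densely defined maximal monotone operator whose semigroup satisfies, for some $c>0$,

$$\operatorname{meas}\{T(t)u\ne0\}\le e^{ct}\operatorname{meas}\{u\ne0\}.$$

Put $E_r=\{u\mid\operatorname{meas}\{u\ne0\}\le e^{cr}\}$. The union of these sets is dense in $H$, and $A^0$ is bounded on each of them. The semigroup of $A$ acts pointwise and fixes the value $0$, so it leaves them invariant. Each $E_r$ is nonconvex, and its convex hull is dense in $H$. Theorem 7.2 nevertheless shows that $A\underset{v}{+}B$ is maximal monotone and that (1.1) holds.
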